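# Existence and selection of local likelihood estimators for circular response: The effect of antipodal observations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The modal direction and the concentration of a circular response can be estimated jointly by local polynomial likelihood. This paper asks whether that estimator exists. When the log-concentration is fitted with degree at least one, the likelihood is almost surely unbounded, so a local maximum must be selected. The highest one is studied for a circular predictor with positive continuous density and a generalized Batschelet response with known peakedness. The parameter curves are continuous, and the target modal direction avoids the cut of the arctangent link. The kernel is $\exp[-\{\nu(1-\cos\theta)\}^b]$, with $n^{\epsilon}\le\nu\le n^{2-\epsilon}$.

For a local linear log-concentration, the highest local maximum is always consistent. For every higher degree there is a threshold, determined up to a constant factor, at $\nu=n^{2/(2b+1)}$. This is $n^{2/3}$ for the von Mises kernel. Consistency holds below the threshold. Above it the coefficient vector diverges, and for degrees two and three the concentration estimate itself is inconsistent. The failure is caused by observations opposite to the target point, whose weights are exponentially small. For the von Mises kernel, setting the weights on the opposite half circle to zero restores consistency.

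**KEYWORDS** directional statistics, local likelihood, multiple roots, unbounded likelihood

## 1 | INTRODUCTION

When a response is an angle, both its preferred direction and its concentration may change with a covariate. Fisher and Lee (1992) modeled the two parametrically. Ameijeiras-Alonso and Gijbels (2026) replaced the parametric curves by local polynomials of arbitrary degree and allowed an asymmetric conditional density. They defined their estimator as the maximizer of a kernel-weighted log-likelihood.

The first objective of this paper is to determine whether that maximizer exists. It does not, unless the concentration is fitted by a constant. On the circle, a vanishing concentration gives the uniform density, so an observation can be abandoned at a bounded cost. One observation can then be fitted with unlimited precision while all the others are abandoned.

The second and main objective is to decide whether the usual remedy, reporting the highest local maximum, is valid. For a circular predictor, the answer depends on a quantity that plays no role in bias and variance expansions: the weight that the kernel gives to the point opposite to the target. Let $e^{-A}$ be this weight relative to the central one, and let $N$ be the effective sample size. Under the conditions of Section 4, with a log-concentration of degree at least two, the remedy works when $A/N$ is small and fails when it is large. A kernel that suppresses the antipode more strongly therefore fails sooner. For sufficiently light tails it fails at the usual optimal order of smoothing. With degree one, the choice made in practice by Ameijeiras-Alonso and Gijbels (2026), the failure does not occur.

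The paper is organized as follows. Section 2 recalls the estimator and reviews related work. Section 3 shows that the likelihood is unbounded. The main results are stated in Section 4, and their consequences for the kernel and the smoothing parameter in Section 5. Section 6 contains a discussion. Notation and proofs are given in the Appendix.

## 2 | LOCAL LIKELIHOOD FOR CIRCULAR RESPONSE

### 2.1 | The model and the estimator

Given peakedness parameters $p_L$ and $p_R$, let $D$ be the $2\pi$-periodic function

$$
D(u)=\begin{cases}1-\cos(u+p_L\sin u), & -\pi\le u<0,\\ 1-\cos(u+p_R\sin u), & 0\le u<\pi.\end{cases}
$$

The generalized Batschelet density with modal direction $m$ and concentration $c$ is $g(\phi;m,c)\propto\exp\{-cD(\phi-m)\}$ (Ameijeiras-Alonso et al., 2022). The von Mises density corresponds to $p_L=p_R=0$. We have $\log\{2\pi g(\phi;m,c)\}=\ell(\log c,\phi-m)$, where

$$
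\ell(\eta,r)=\Psi(\eta)-e^{\eta}D(r),\qquad \Psi(\eta)=-\log\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\exp\{-e^\eta D(u)\}\,du\Big).
$$

Let $(\Theta_i,\Phi_i)$, $i=1,\dots,n$, be an i.i.d. sample in which $\Phi$ given $\Theta=\theta$ has density $g(\cdot;m(\theta),c(\theta))$. Fix a target $\theta_0$, and put $h=\nu^{-1/2}$ and $z_i=\sin(\Theta_i-\theta_0)/h$. For $r\in\{1,2\}$, let $\eta_r(z)=\sum_{k=0}^{\mathfrak p_r}\beta_{r;k}z^k$. The local log-likelihood is

$$
\mathcal L(\beta)=\sum_{i=1}^n w_i\,\ell\big(\eta_2(z_i),\ \Phi_i-2\arctan\eta_1(z_i)\big). \tag{1}
$$

Up to normalization and a rescaling of the coefficients, this is the criterion in Equation (5) of Ameijeiras-Alonso and Gijbels (2026), with their links. The estimates are $\hat m(\theta_0)=2\arctan\hat\beta_{1;0}$ and $\hat c(\theta_0)=\exp\hat\beta_{2;0}$. We use the weights

$$
w_i=\exp\big[-\{\nu(1-\cos(\Theta_i-\theta_0))\}^{b}\big],\qquad b>0. \tag{2}
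$$

The von Mises kernel is the case $b=1$. All the kernels with $b\ge1$ belong to the class considered by Alonso-Pena et al. (2024).

### 2.2 | Unbounded likelihoods and multiple roots

Local likelihood theory usually relies on concavity, which makes a local expansion describe the global maximizer (Fan et al., 1995). For circular predictors, Alonso-Pena et al. (2024) developed the theory for exponential families, where concavity holds. The criterion (1) is not concave.

Presnell et al. (1998) pointed out that the likelihood of the Fisher–Lee model can have several maxima. Unbounded likelihoods are familiar from normal mixtures (Day, 1969) and from some heteroscedastic regressions (Crisp & Burridge, 1994). For mixtures, consistency has been obtained through constraints or penalties; see Hathaway (1985), Tanaka and Takemura (2006), and the review of Chen (2017). Reeds (1985) showed that isolated observations create false roots in the Cauchy likelihood, and the construction in Appendix B3 is similar in spirit. These works concern unweighted likelihoods. We know of no earlier result that relates root selection to the tails of a kernel.

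## 3 | NONEXISTENCE OF THE MAXIMUM

**Proposition 1.** *Let $\mathfrak p_2\ge1$, let the $z_i$ be any real numbers, and let the $w_i$ be any nonnegative weights. Suppose that, among the observations with positive weight, the largest $z_i$ is attained exactly once, by a response different from $\pm\pi$. Then $\sup_\beta\mathcal L(\beta)=\infty$.*

The hypothesis holds almost surely for continuous data, provided some weight is positive. The proposition also covers a linear predictor with any kernel. With unit weights, it covers the mixed model of Fisher and Lee (1992) with a scalar covariate.

The estimator thus needs another definition. Call $\beta$ a *root* if $\nabla\mathcal L(\beta)=0$, and let $\mathcal L^*$ be the supremum of $\mathcal L$ over its local maxima. A *leading root* is a root with $\mathcal L\ge\mathcal L^*-1$. This notion includes the highest local maximum and the highest root, without presupposing that either is attained.

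## 4 | THEORETICAL RESULTS

The results depend on the two quantities

$$
N=nh=n\nu^{-1/2},\qquad A=(2\nu)^b .
$$

The ratio $A/N$ is of order one exactly when $\nu$ is of order $n^{2/(2b+1)}$. The degrees $\mathfrak p_1,\mathfrak p_2\ge0$ are fixed, and the following conditions are assumed throughout.

**A1.** The peakedness parameters are known, with $-1<p_L,p_R\le1$.

**A2.** The density $g_\Theta$ and the function $c$ are continuous and positive on the circle. The map $m$ is continuous from the circle to itself, and $m(\theta_0)\ne\pm\pi$.

**A3.** The weights are given by (2), and $n^{\epsilon}\le\nu\le n^{2-\epsilon}$ for some $\epsilon>0$.

Let $\beta^0$ have intercepts $\tan\{m(\theta_0)/2\}$ and $\log c(\theta_0)$, and all other entries zero. For smooth curves, $\beta^0$ is the limit of the rescaled Taylor coefficients. Put $\mathcal B=\{\beta:\|\beta-\beta^0\|\le1\}$. Constants may depend on the model, the degrees, $b$ and $\epsilon$.

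**Theorem 1.** *Assume A1–A3. There is $\kappa_1>0$ such that the following holds if either $\mathfrak p_2\le1$ or $\nu\le\kappa_1n^{2/(2b+1)}$.*

*(i) With probability tending to one, the highest roots exist, are local maxima, and are exactly the maximizers of $\mathcal L$ over $\mathcal B$.*

*(ii) The supremum of $\|\hat\beta-\beta^0\|$ over all leading roots $\hat\beta$ tends to zero in probability.*

By part (i), any limit law for the maximizer over $\mathcal B$ also holds for the highest local maximum, which is defined without knowledge of $\beta^0$. The next result shows that the restriction on $\nu$ is sharp up to its constant.

**Theorem 2.** *Assume A1–A3 and $\mathfrak p_2\ge2$. There are finite constants $\kappa_2$ and $C$ such that the following holds if $\nu\ge\kappa_2n^{2/(2b+1)}$.*

*(i) With probability tending to one, $A/5\le\mathcal L^*\le CA$, while $\mathcal L<A/10$ on $\mathcal B$.*

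*(ii) With probability tending to one, every leading root has $\|\hat\beta_2\|\ge N$. Its fitted concentration $\exp\hat\eta_2(z)$ is below $\exp(-\log^3n)$ for all $z\in[-1,1]$ outside a set of measure $o(1)$.*

*(iii) If $\mathfrak p_2\in\{2,3\}$, then*

$$
\liminf_{n\to\infty}\mathbb P\big\{\hat c(\theta_0)<e^{-\log^3n}\text{ for every leading root}\big\}\ge\Big(\frac{g_\Theta(\theta_0)}{g_\Theta(\theta_0)+g_\Theta(\theta_0+\pi)}\Big)^{2\mathfrak p_1+4}.
$$

*Remark 1.* The sine does not distinguish $\theta_0$ from $\theta_0+\pi$, so antipodal observations are interleaved with nearby ones on the $z$ axis. Their weight is about $e^{-A}$, but in (1) it is multiplied by the fitted concentration. An antipodal observation therefore acts as a ceiling of height about $A$ on the log-concentration. The ceiling turns a narrow peak of $\eta_2$, which would otherwise grow without bound, into a local maximum of height of order $A$. The correct fit has height of order $N$. An affine $\eta_2$ has no interior peak, which explains the exception for degree one.

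## 5 | PRACTICAL CONSIDERATIONS

### 5.1 | Regarding the smoothing parameter

For a common odd degree $\mathfrak p$, the order of $\nu$ that balances bias and variance is $n^{2/(2\mathfrak p+3)}$ (Alonso-Pena et al., 2024). Comparing exponents gives the following.

**Corollary 1.** *Assume A1–A3, with $\mathfrak p_1=\mathfrak p_2=\mathfrak p\ge3$ and $\nu\asymp n^{2/(2\mathfrak p+3)}$. The conclusions of Theorem 1 hold if $b<\mathfrak p+1$, and those of Theorem 2 hold if $b>\mathfrak p+1$.*

The von Mises kernel is therefore safe at this order and fails only under strong undersmoothing. With $b=5$, the local cubic estimate of $c(\theta_0)$ is inconsistent at the optimal order.

### 5.2 | Regarding the kernel

Making the antipodal weight smaller raises the false maxima. Making it zero removes the ceiling altogether.

**Theorem 3.** *Assume A1–A3 with $b=1$, but set $w_i=0$ whenever $\cos(\Theta_i-\theta_0)<0$. Then both conclusions of Theorem 1 hold for all degrees and all $\nu$ allowed by A3.*

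The truncation changes each kernel moment by an exponentially small amount, so it leaves the usual bias and variance formulas unchanged.

## 6 | DISCUSSION

The asymptotic theory of Ameijeiras-Alonso and Gijbels (2026) rests on a local expansion, and by Proposition 1 it has to be read as a statement about a local maximizer. Theorems 1 and 2 determine when the height of the likelihood identifies that maximizer. In particular, they support this reading for local linear fits with the von Mises kernel.

Some questions remain open. We do not determine the behavior for $\nu$ between $\kappa_1n^{2/(2b+1)}$ and $\kappa_2n^{2/(2b+1)}$. For $\mathfrak p_2\ge4$, we prove that the coefficient vector and the fitted concentration curve fail, but we make no claim about the intercept alone. The behavior of $\hat m(\theta_0)$ above the threshold, and data-driven choices of $\nu$, are not treated.

## APPENDIX A. NOTATION AND PRELIMINARY FACTS

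Take $\theta_0=0$, and write $d=\mathfrak p_1+1$, $p=\mathfrak p_2$ and $\eta=\eta_2$. The fitted values are $\eta_i=\eta(z_i)$, $c_i=e^{\eta_i}$ and $m_i=2\arctan\eta_1(z_i)$. The residual $r_i$ is $\Phi_i-m_i$ reduced to $[-\pi,\pi)$. The symbol $C$ denotes a constant and $\Pi_n$ a fixed power of $\log n$; both may change between occurrences. Throughout, $n$ is large.

**The density.** By A1, $D$ is continuously differentiable and $0\le D\le2$. On $[-\pi,\pi]$ we have $u^2/C\le D(u)\le Cu^2$ and $|D'(u)|\le C|u|$. Also $|D'(u)|\ge|u|/C$ for $|u|\le1/2$.

The derivative $\Psi'(\eta)$ is the mean of $cD$ under the density with $c=e^\eta$. The substitution $u=v/\sqrt c$ and dominated convergence give $\Psi'(\eta)\to1/2$ as $\eta\to\infty$. Hence

$$
0<\Psi'(\eta)\le C\min(1,e^\eta),\qquad 0\le\Psi(\eta)\le C\min(e^\eta,1+\eta^+). \tag{A1}
$$

Moreover, $\ell(\log c,r)$ is strictly concave in $c$.

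**Polynomials.** For a polynomial $P$ of degree at most $p$ and a bounded interval $J$, the inequalities of Markov and Remez (Borwein & Erdélyi, 1995, Ch. 5) give

$$
\max_J|P^{(j)}|\le C|J|^{-j}\max_J|P|,\qquad \big|\{z\in J:|P(z)|\le v\}\big|\le4|J|\Big(\frac{v}{\max_J|P|}\Big)^{1/p}. \tag{A2}
$$

For nonconstant $P$, the last set has at most $p$ components. We write $\|P\|=\max_{[-1,1]}|P|$.

**The weights.** An observation is *near* if $\cos\Theta_i\ge0$, and *far* otherwise. We always have $e^{-A}\le w_i\le\exp\{-(z_i^2/2)^b\}$. Near observations have $w_i\ge\exp(-|z_i|^{2b})$, and far ones have $w_i\le\exp(-\nu^b)$.

Put $Z=(\log n)^{1/b}$ and $\lambda=\log^3n$. A near observation with $|z_i|\le Z$ is *central*. All other weights are smaller than any fixed power of $1/n$.

**A typical sample.** Put $\varepsilon_n=n^{-5d-2}$ and $\delta=K\log n/N$, with $K$ a large constant. For $p\ge2$, put $\gamma=1/(2p)$. With probability tending to one, the following hold.

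- **E1.** $|z_i-z_j|\ge n^{-3}$ for $i\ne j$, and $|\Phi_i|\le\pi-n^{-2}$ for all $i$.
- **E2.** For every $\beta$, at most $d$ residuals satisfy $|r_i|\le\varepsilon_n$.
- **E3.** Each subinterval of $[-1/h,1/h]$ of length $\delta$ contains more than $d$ near observations. Each interval $J$ contains at most $C(N|J|+\log n)$ central observations.
- **E4.** If $p\ge2$, each interval of length $N^{-1-\gamma}$ contains at most $C$ central observations.

E1 follows from a union bound, since two independent copies of $\sin\Theta$ are within $x$ of each other with probability $O(x\log(1/x))$. For E3 and E4, note that near observations have density at least $h/C$ on the $z$ axis, and central ones at most $Ch$. Binomial tail bounds and a union bound over a grid then apply.

For E2, suppose that E1 holds and that $d+1$ residuals are at most $\varepsilon_n$. Then $|\eta_1(z_i)-\tan(\Phi_i/2)|\le Cn^4\varepsilon_n$ at these points. Lagrange polynomials on at most $d$ design points are bounded by $Cn^{4\mathfrak p_1}$ on $[-1/h,1/h]$. So one of the values $\tan(\Phi_i/2)$ lies within $Cn^{4d}\varepsilon_n$ of a number determined by the design and the other $d$ responses. Its conditional density is bounded, so a union bound gives probability at most $Cn^{5d+1}\varepsilon_n=C/n$.

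From now on we work on the event E1–E4.

## APPENDIX B. PROOFS OF THE THEORETICAL RESULTS

### B1 Structure of the roots

Put $\sigma_i=w_i\{\Psi'(\eta_i)-c_iD(r_i)\}$, so that $\sigma_i^+\le Cw_i\min(1,e^{\eta_i})$. At a root,

$$
\sum_i\sigma_i\,q(z_i)=0\qquad\text{whenever }\deg q\le p, \tag{B1}
$$

$$
\sum_iw_ic_iD'(r_i)(1+\cos m_i)\,q(z_i)=0\qquad\text{whenever }\deg q\le\mathfrak p_1. \tag{B2}
$$

Call $i$ a *spike* if $\eta_i>(18d+7)\log n+2\log(1/w_i)$. Every non-spike has $\eta_i\le3A$ and $w_i\eta_i\le\lambda$. A near non-spike with $|z_i|\le Z+2$ has $\eta_i\le\lambda$.

**Lemma 1.** *A root has at most $d$ spikes, and each of them satisfies $\sigma_i\ge w_i/4$.*

*Proof.* Taking $q=1$ in (B1) gives $\sum_jw_jc_jD(r_j)\le Cn$. If $|r_j|>\varepsilon_n$, then $w_jc_j\le Cn\varepsilon_n^{-2}$, so $j$ is not a spike. By E2 there are at most $d$ spikes. The same bound gives

$$
\sum_{|r_j|>\varepsilon_n}w_jc_j|D'(r_j)|\le Cn/\varepsilon_n .
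$$

Let $i$ be a spike. In (B2), take the Lagrange polynomial that equals one at $z_i$ and vanishes at the other points with $|r_j|\le\varepsilon_n$. By E1, $1+\cos m_i\ge n^{-4}/C$. Hence $w_ic_i|r_i|\le Cn^{4d+1}/\varepsilon_n$, and

$$
c_iD(r_i)\le \frac{C(w_ic_ir_i)^2}{w_i^2c_i}\le \frac Cn .
$$

Since $\Psi'(\eta_i)\to1/2$, the claim follows. ∎

By Lemma 1 and E3, at a root every subinterval of $[-1/h,1/h]$ of length $\delta$ contains a near non-spike.

Define $H=H(\beta)=\max_iw_i\eta_i^+$ and $P=\eta-\lambda$. For $p\ge2$, put $\Lambda=\max(3A,N^{1-\gamma})$. Let $V$ be the largest value of $P(z_j)^+$ over the far non-spikes with $|z_j|\le Z+1$, with $V=0$ if there are none. Then $V\le\Lambda$.

**Lemma 2.** *If $p\le1$, every root has $H\le2\lambda$. If $p\ge2$, every root with $H\ge\Lambda/\log n$ satisfies*

$$
\|P\|\ge HN/\Pi_n\qquad\text{and}\qquad H\le C\sqrt{\Lambda V}.
$$

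*In particular, for $p\ge2$ every root has $H\le C\Lambda$.*

*Proof for $p\le1$.* Suppose that $H>2\lambda$. Then $H$ is attained at a spike $i$. The polynomial $\eta$ is not constant, since central non-spikes have $\eta_j\le\lambda$. By symmetry, let it be increasing.

If $z_i\le1/h-\delta$, there is a near non-spike in $[z_i,z_i+\delta]$. Then $\eta_i\le C\log n+2(|z_i|+1)^{2b}$, so $w_i\eta_i\le\lambda$, a contradiction.

Thus $z_i>1/h-\delta$, which gives $w_i\le e^{-A/C}$ and $\eta_i\ge e^{A/C}$. A non-spike in $[1/h-\delta,1/h]$ has $\eta_j\le3A$. So the slope is at least $e^{A/C}$, and $\eta\le-e^{A/C}$ for $z\le1/(2h)$. Observations with $z_j>1/(2h)$ have $w_j\le e^{-A/C}$. Now (B1) with $q=\eta-3A$ and Lemma 1 give

$$
\tfrac14w_i(\eta_i-3A)\le\sum_j\sigma_j^+(3A-\eta_j)^+=o(1).
$$

Hence $H=o(1)$, again a contradiction.

*Proof for $p\ge2$.* The proof has five steps. Write $P_j=P(z_j)$ and $\sigma^\pm(J)=\sum_{z_j\in J}\sigma_j^\pm$.

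*Step 1: the polynomial is steep.* The value $H$ is attained at a spike $i$. If $|z_i|\le Z$, a near non-spike within $\delta$ of $z_i$ has $\eta_j\le\lambda$. Hence $|\eta'|\ge H/(2\delta)$ somewhere in $[-Z-1,Z+1]$. If $|z_i|>Z$, then $H\le Cw_i|z_i|^p\|\eta\|\le\|\eta\|/n$. In both cases $\|P\|\ge HN/\Pi_n$, and in particular $\|P\|\ge N$.

*Step 2: decomposition.* Let $S=\sum_j|\sigma_jP_j|$. By Lemma 1, $H\le\lambda+4S$. By (B1) with $q=P$, we have $S=2R+2G$, where

$$
R=\sum_{P_j<0}\sigma_j^+|P_j|,\qquad G=\sum_{P_j>0}\sigma_j^-P_j .
$$

Noncentral observations, and those with $\eta_j<-\lambda$, contribute $o(1)$ to $R$. The remaining ones are central and have $|P_j|\le2\lambda$. By (A2) on $[-Z,Z]$, Step 1 and E3, their number is at most $N^{1-1/p}\Pi_n$. Therefore

$$
R\le N^{1-1/p}\Pi_n=o(\Lambda/\log n).
$$

*Step 3: a localized test polynomial.* Only non-spikes contribute to $G$, and they have $P_j\le\Lambda$. For $t=0,1,\dots$, put $v_t=2^{-t}\Lambda$. The set $\{v_t/2<P\le v_t\}$ is a union of at most $p$ intervals. Let $I$ be one that contains a design point $x$ contributing to $G$.

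Let $\rho$ be the distance from $x$ to the nearest complex zero of $P$. Markov's inequality on $I$ and Taylor's formula at $x$ give $|I|\le C\rho$.

Put $k=k_t=k_02^{t/(4p^2)}$, with $k_0$ a large constant. Apart from the nearest zero, $P$ has at most $p-1$ zeros. Hence, for some $\rho'\in\{\rho,k\rho,\dots,k^{p-1}\rho\}$, no zero lies at a distance in $(\rho',k\rho']$ from $x$. Define

$$
J=[x-k\rho'/2,\ x+k\rho'/2],\qquad q(z)=P(x)\prod_{|\zeta-x|>k\rho'}\frac{z-\zeta}{x-\zeta},
$$

where $\zeta$ runs over the zeros of $P$, with multiplicity. The polynomial $q$ is real, $I\subset J$, and $|J|\le k^p\rho$.

On $J$, each factor is within $1/2$ of one, so $2^{-p}P(x)\le q\le2^pP(x)$. Off $J$, each of the omitted zeros, of which there is at least one, satisfies $|x-\zeta|/|z-\zeta|\le4/k$. So $|q|\le4|P|/k$ off $J$. Using $q$ in (B1) yields

$$
\sum_{z_j\in I}\sigma_j^-P_j\le C_p\{v_t\,\sigma^+(J)+S/k_t\}, \tag{B3}
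$$

where $C_p$ depends only on $p$.

*Step 4: the positive mass in $J$.* Suppose first that $|x|>Z+1$. On $J$,

$$
|P|\le v_t(1+k^p/2)^p\le k_0^{p^2}\Lambda .
$$

If $J$ met $[-Z,Z]$, it would contain a unit subinterval of $[-Z-1,Z+1]$. That would give $\|P\|\le\Lambda\Pi_n$, contrary to Step 1. Thus $J$ contains no central observation, and $\sigma^+(J)\le1/n$.

Suppose now that $|x|\le Z+1$. Since $x$ is a non-spike with $P(x)>0$, it is far, and $v_t\le2V$. A near non-spike within $\delta$ of $x$ has $P_j\le0$, so $\rho\le\delta$ and $|J|\le k^p\delta$. We claim that

$$
\sigma^+(J)\le C2^{t/2}. \tag{B4}
$$

By E3, $\sigma^+(J)\le Ck^p\log n\le C2^{t/4}\log n$. This proves (B4) when $2^t\ge\log^4n$.

If $2^t<\log^4n$, then $|J|\le\Pi_n/N$ and $\max_J|P|\ge\Lambda/\Pi_n$. By (A2), the set $\{z\in J:|P|\le2\lambda\}$ has measure at most $\Pi_nN^{-1}\Lambda^{-1/p}\le N^{-1-\gamma}$. By E4, it contains at most $C$ central observations. Any other central observation is either one of the at most $d$ spikes or has $\eta_j<-\lambda$. Hence $\sigma^+(J)\le C$, which proves (B4).

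*Step 5: conclusion.* Choose $k_0$ so that $pC_p\sum_t1/k_t\le1/4$. Summing (B3) over all intervals and levels gives

$$
G\le\frac S4+\frac{C\Lambda}{n}+C\sum_{t:\,v_t\le2V}\sqrt{\Lambda v_t}\le\frac S4+\frac{C\Lambda}n+C\sqrt{\Lambda V}.
$$

With Step 2, $H\le o(\Lambda/\log n)+C\sqrt{\Lambda V}$. The first term is absorbed because $H\ge\Lambda/\log n$. ∎

### B2 Separation from the target

**Lemma 3.** *For each $\rho>0$ there is $\kappa>0$ such that, with probability tending to one,*

$$
\mathcal L(\beta)\le\mathcal L(\beta^0)-\kappa N+CH(\beta)\qquad\text{for all }\beta\text{ with }\|\beta-\beta^0\|\ge\rho .
$$

*Proof.* Put $T=N^{1/4}$. Let $\bar g_\beta$ and $\bar{\mathcal L}$ be the fitted density and the criterion with $\eta$ replaced by $\bar\eta=\min(\eta,T)$. If $|r_j|>\varepsilon_n$, then $\ell(\cdot,r_j)$ decreases on $[T,\infty)$. By E2 and (A1), it follows that $\mathcal L\le\bar{\mathcal L}+CH$ for all $\beta$.

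Let $g^*$ be the true conditional density, which is bounded above and away from zero. By continuity, $\sum_iw_i\log(g_{\beta^0}/g^*)=o_P(N)$. We use the standard device of averaging with the true density (van de Geer, 2000, Ch. 4), and put

$$
f_\beta=w\log\frac{\bar g_\beta+g^*}{2g^*}.
$$

By concavity, $w\log(\bar g_\beta/g^*)\le2f_\beta$. By Pinsker's inequality, $\mathbb Ef_\beta\le-\mathbb E(w\|\bar g_\beta-g^*\|_1^2)/8$.

The functions $f_\beta$ have envelope $CTw$. The ratio $f_\beta/w$ is Lipschitz, with constant $Ce^T$, in the pair $(2\arctan\eta_1,e^{\bar\eta-T})$. Each member of this pair is a bounded monotone transform of a polynomial, and so ranges over a VC-subgraph class of fixed index. The uniform entropy at relative radius $u$ is therefore at most $C\{T+\log(1/u)\}$.

The maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1) bounds the expected supremum of the empirical process by a constant times the entropy integral times the $L_2$ norm of the envelope. It gives

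$$
\mathbb E\sup_\beta\Big|\sum_i\{f_\beta(\Theta_i,\Phi_i)-\mathbb Ef_\beta\}\Big|\le CT^{3/2}\sqrt N=o(N).
$$

Hence, uniformly in $\beta$,

$$
\bar{\mathcal L}(\beta)-\mathcal L(\beta^0)\le-\frac NC\int_{-1}^1\|\bar g_\beta-g^*\|_1^2\,dz+o_P(N),
$$

where both densities are evaluated at $\theta=\arcsin(hz)$.

It remains to bound the integral away from zero on $\|\beta-\beta^0\|\ge\rho$. Suppose that it tends to zero along a sequence of sample sizes and parameters. Along a subsequence, $\bar g_\beta\to g(\cdot;m(0),c(0))$ in $L_1$ for almost every $z$. A concentration tending to $0$ or $\infty$ would give the uniform law or a point mass, and finite parameters are identifiable. Since $m(0)\ne\pm\pi$, both polynomials converge almost everywhere to the intercepts of $\beta^0$. Thus $\beta\to\beta^0$, a contradiction. ∎

### B3 Construction of a false maximum

**Lemma 4.** *If $p\ge2$, then with probability tending to one $\mathcal L$ has a local maximum of height at least $A/5$.*

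*Proof.* We first find a suitable cluster of observations, and then maximize over a compact box.

*Step 1: the cluster.* Let $s$ be the largest even integer not exceeding $p$. Consider the cells $\{l\le n\sin\theta<l+1\}$, for integers $0\le l<\sqrt N$, with coordinate $y=n\sin\theta-l$. Polynomials in $y$ are polynomials in $z$ of the same degree. In these cells, near observations have weight $1-o(1)$, and far ones have weight $e^{-A(1+o(1))}$.

Choose $r^*\in(0,\pi)$ with $D(r^*)=\Psi'(0)$. Then $\ell(\cdot,r^*)$ has its unique maximum at zero. The reference cluster consists of:

- $s$ near observations at $0<y_1<\dots<y_s<1$, with response $r^*$;
- one far observation at $y_0\in(y_1,y_2)$, with response $r^*$;
- $d$ near observations at distinct points $x_1,\dots,x_d$ close to $y_0$, with response $0$.

Let $B_0,\dots,B_s$ be the Lagrange basis for $y_0,\dots,y_s$. Since $s$ is even and $y_1<y_0<y_2$,

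$$
B_0(y)\le-(1+|y|)^s/C,\qquad |B_j(y)|\le C|B_0(y)|\qquad\text{for }y\notin(0,1). \tag{B5}
$$

Let $\varrho_j$ be the residual at $y_j$ when $\eta_1$ fits the responses at $x_1,\dots,x_d$ exactly. For $u\in\mathbb R^{s+1}$, put

$$
F(u)=\frac12\sum_{k=1}^d\sum_{j=0}^su_jB_j(x_k)-e^{u_0}D(\varrho_0)+\sum_{j=1}^s\ell(u_j,\varrho_j).
$$

In the reference cluster $\varrho_j=r^*$. As the $x_k$ tend to $y_0$, the first term tends to $du_0/2$. The limiting function has the unique maximizer $u^*=(\log\{d/(2D(r^*))\},0,\dots,0)$.

We can therefore fix the $x_k$, and then a small compact neighborhood of all positions and responses, on which

$$
B_0(x_k)\ge3/4,\qquad \max_{\|u-u^*\|=1}F(u)\le F(u^*)-1/C. \tag{B6}
$$

Reveal the cells one at a time. While at least $n/2$ observations remain, the next cell contains exactly such a cluster, and nothing else, with conditional probability bounded away from zero. So, with probability tending to one, some cell does. Fix that cell, and let $e^{-A_0}$ be the weight of its far observation.

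*Step 2: the box.* Parametrize $\eta_1$ by its residuals $r=(r_1,\dots,r_d)$ at the $x_k$. Parametrize $\eta$ by

$$
\eta(y)=A_0B_0(y)\chi_\tau(y)+\sum_{j=0}^su_jB_j(y),\qquad \chi_\tau(y)=1+\tau(y-y_0)/n,
$$

where $\tau$ is fixed at zero if $p$ is even. These are local coordinates for $\beta$. Consider the box

$$
\max_k|r_k|\le\varepsilon_n,\qquad\|u-u^*\|\le1,\qquad|\tau|\le2 .
$$

On this box, $\eta(y_0)=A_0+u_0$, $\eta(y_j)=u_j$ for $j\ge1$, and $A/2\le\eta(x_k)\le CA$. By E2, every observation outside the cell has a residual larger than $\varepsilon_n$ in absolute value.

By (B5), outside the cell we have $\eta=B_0\{A_0\chi_\tau+O(1)\}$. Outside observations with $\chi_\tau>1/4$ thus have $\eta_j\le-A/C$. Those with $\chi_\tau\le1/4$ have $|\sin\Theta_j|\ge1/4$, so that $w_j\le e^{-A/C}$ and $|B_0|\ge n^2/C$, while $\eta_j\le n^C$. Consequently, the sum of $w_j\Psi(\eta_j)$ over outside observations is $o(1)$ throughout the box. At $(0,u^*,0)$, the criterion is at least $\{1-o(1)\}\Psi(A/2)-C\ge A/5$.

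*Step 3: the maximizer is interior.* Let $(r,u,\tau)$ maximize $\mathcal L$ over the box. Its value is positive, and the $\Psi$ terms sum to at most $CA$. Hence every outside observation satisfies

$$
w_jc_j\le CA\varepsilon_n^{-2}\le n^C. \tag{B7}
$$

If $\tau=\pm2$, an observation with $\mp\sin\Theta_j\ge3/4$ has $\chi_\tau\le-1/3$. Then $\eta_j\ge An^2/C$, contradicting (B7). So $|\tau|<2$.

Now compare with the point $(0,u^*,\tau')$, where $\tau'=(1-\xi)\tau$ and $\xi=\log n/A$. We have $\chi_{\tau'}=\chi_\tau+\xi(1-\chi_\tau)$. Outside observations with $\chi_\tau>1/4$ still have $\eta_j\le-A/C$. For the other outside observations, $\eta_j$ decreases by at least $n^2/C$. By (B7) and $\ell(\eta,\cdot)\ge-2e^\eta$, the outside observations contribute at least $-o(1)$ at the comparison point.

Replacing $\tau$ by $\tau'$ changes $\eta(x_k)$ by $O(A\xi/n)=o(1)$. The residual at $y_j$ is $\varrho_j+O(\varepsilon_n)$, and the far observation contributes $-e^{u_0}D(\varrho_0)+o(1)$. Since $\Psi'\to1/2$, we obtain

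$$
0\le\mathcal L(r,u,\tau)-\mathcal L(0,u^*,\tau')\le F(u)-F(u^*)-\frac12\sum_ke^{\eta(x_k)}D(r_k)+o(1).
$$

By (B6), $\|u-u^*\|<1$. Also $e^{A/2}r_k^2\le C$, so $|r_k|<\varepsilon_n$. The maximizer is interior, and is therefore a local maximum of $\mathcal L$. ∎

### B4 Proofs of the main statements

*Proof of Proposition 1.* Let $i$ be the extreme observation, and take $\eta_1\equiv\tan(\Phi_i/2)$. Choose an affine $q$ that is positive at $z_i$ and negative at all other points with positive weight. With $\eta=tq$, we get $\mathcal L=w_i\Psi(tq(z_i))+o(1)\to\infty$ as $t\to\infty$. ∎

*Proof of Theorem 1.* On $\mathcal B$ we have $H\le C$. Fix $0<\rho<1$. By Lemma 3, with probability tending to one, all points of $\mathcal B$ with $\|\beta-\beta^0\|\ge\rho$ have $\mathcal L<\mathcal L(\beta^0)-1$. The maximizers over $\mathcal B$ are then interior local maxima, and $\mathcal L^*\ge\mathcal L(\beta^0)$.

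For roots outside $\mathcal B$, apply Lemma 3 with radius one, and Lemma 2. If $p\le1$, then $H=o(N)$. If $p\ge2$, then $H\le C\max(A,N^{1-\gamma})$, and $A/N$ is arbitrarily small when $\kappa_1$ is small. In both cases these roots have $\mathcal L<\mathcal L(\beta^0)-1$. Both assertions follow. ∎

*Proof of Theorem 2.* With probability tending to one,

$$
\sup_{\mathcal B}\mathcal L\le C\sum_iw_i(1+|z_i|)^p\le CN .
$$

With Lemma 3, this gives $\mathcal L\le CN+CH$ everywhere. For $\kappa_2$ large, $A/N$ is large and $\Lambda=3A$. Part (i) then follows from Lemmas 2 and 4. Moreover, every leading root has $H\ge A/C$, so Lemma 2 gives

$$
\|P\|\ge AN/\Pi_n,\qquad V\ge A/C .
$$

The first bound implies $\|\hat\beta_2\|\ge N$. In $[-1,1]$, the set $\{P>0\}$ has at most $p$ components, each of length at most $\delta$. By (A2), the set $\{|P|\le2\lambda\}$ has measure $o(1)$. Elsewhere $\eta<-\lambda$, which proves (ii).

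For (iii), let $x$ be the far design point with $P(x)=V$. There are zeros $\zeta_1<x<\zeta_2$ of $P$ within $\delta$ of $x$. Write

$$
P(z)=(z-\zeta_1)(\zeta_2-z)Q(z),
$$

where $Q$ has degree at most one and $Q(x)\ge A/(C\delta^2)$. Suppose that $Q$ vanished in $|z|\le1/(4h)$. Then $Q\le-Q(x)/2$ on one of the two intervals $1/(2h)\le|z|\le1/h$, and $P>3A$ throughout that interval. This would produce more than $d$ spikes. Hence $|Q'|\le ChQ(x)$. Since $hZ\to0$, it follows that $P$ is concave on $[-Z-1,Z+1]$.

Consider the event that the $d+1$ design points closest to $z=0$ on each side are all near, and that $\min_j|z_j|\ge1/(N\log n)$. Given the $z_j$, the labels "near" and "far" are independent. The probability of the event therefore converges to the bound stated in (iii).

On this event, there is a near non-spike $z_j$ between $0$ and $x$ with $z_j/x\ge1/\Pi_n$. Indeed, if $|x|\le2\delta$, choose it among those $d+1$ points. Otherwise, choose it within $\delta$ of $x$. By concavity,

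$$
0\ge P(z_j)\ge\frac{z_j}{x}V+\Big(1-\frac{z_j}x\Big)P(0).
$$

Thus $P(0)\le-A/\Pi_n$, and $\log\hat c(\theta_0)<-\lambda$. ∎

*Proof of Theorem 3.* Lemmas 1 and 3, and Lemma 2 for $p\le1$, hold with the same proofs when the far observations are deleted.

For $p\ge2$, suppose that a root has $H\ge N^{1-\gamma}$. Repeat Steps 1 and 2 of Lemma 2 with $P=\eta-\lambda-2z^2$, using $3\lambda$ in place of $2\lambda$. They give $\|P\|\ge N$ and $R\le N^{1-1/p}\Pi_n$. All remaining observations have $\log(1/w_j)\le z_j^2$. So every non-spike has $P_j\le0$, and $G=0$. Therefore

$$
H\le\lambda+C+8R=o(N^{1-\gamma}),
$$

a contradiction. Every root thus has $H=o(N)$, and the proof of Theorem 1 applies. ∎
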